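# How often must a seller reprice? Near-optimal online pricing with network externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monopolist who quotes personal prices to $n$ myopic buyers arriving in uniformly random order. A buyer's value is a private base value, drawn independently from a known finite distribution, plus an influence from earlier purchasers. The optimal seller may change her plan after every arrival. We prove that she hardly needs to. For arbitrary influence functions, a seller who revises a list of base prices only $L$ times, and charges each buyer the base price plus the current influence, loses at most $22W/L$, where $W$ is the total influence weight. This order is tight. For nonnegative additive influences and no production cost, it follows that $\Theta(1/\epsilon)$ ordinary lists of personal prices are sufficient, and in the worst case necessary, to earn a $1-\epsilon$ fraction of the optimal online revenue. We compute such lists on any directed network with $(1/\epsilon)^{O(1/\epsilon)}$ times linearly many arithmetic operations. With unit cost $c$, the base-price version of the algorithm earns at least $(1-\epsilon)\mathrm{OPT}-\epsilon nc$. An additive term is needed: even with known values, deciding whether the optimal profit is positive is PSPACE-complete under Turing reductions.

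*Keywords:* Social networks; Pricing; Online algorithm; Adaptivity; Approximation scheme

## 1. Introduction

When a product becomes more valuable as it spreads, each sale changes what the seller can charge later. A discount is justified if the buyer's friends are still to come, and wasted if they have already left. Whether those friends will buy depends in turn on their friends. One arrival can therefore change the right offer to buyers far away in the network.

Ehsani, Ghodsi, Khajenezhad, Mahini and Nikzad [1] studied this problem for buyers who arrive in random order. For known values and symmetric additive influences, they showed that no replanning is needed: one minimum cut determines in advance who should buy. For asymmetric influences, they gave a three-buyer market in which the online optimum is zero and the offline optimum is positive. This example underlies their statement that the problem is hard to approximate. It shows that the offline optimum is the wrong benchmark, but it leaves open what can be achieved against the best *online* seller. We ask how often a seller must replan to compete with that benchmark, and whether she can compute her prices efficiently.

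**Our results.** Throughout, arrivals are uniformly random, and base values are independent with known finite distributions. Let $\mathrm{OPT}$ be the optimal online profit and $W$ the total influence weight.

In Section 3, we prove that $L$ equally spaced revisions of the base prices earn at least $\mathrm{OPT}-22W/L$ (Theorem 2). The influences may be asymmetric, nonlinear and of either sign, and there is no restriction on degrees or on the size of individual weights. The proof restricts one buyer at a time, and reoptimizes the whole market after each restriction. A supermartingale argument charges each restriction only to the edges of that buyer.

If influences are monotone and production is free, the full prices can be frozen between revisions. Then $L$ price lists earn a $1-45/L$ fraction of $\mathrm{OPT}$ for nonnegative additive influences, and a $1-O(1/\sqrt L)$ fraction for submodular influences (Theorem 4). The submodular statement asserts existence only, and we do not know whether its rate is tight.

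In Section 4, we treat nonnegative additive influences algorithmically. We give an approximation scheme with error $\epsilon W$ for every directed network (Theorem 6). Without production cost it is a multiplicative scheme. With production cost, the optimal profit cannot be approximated within any factor in polynomial time unless $\mathrm P=\mathrm{PSPACE}$ (Theorem 8). The hardness holds in exactly the model of [1].

In Section 5, we show that the loss $W/L$ is unavoidable up to a constant, even if the seller chooses her revision times adaptively (Theorem 10).

**Related work.** Hartline, Mirrokni and Sundararajan [2] introduced marketing over networks with private values and submodular influences. They obtained constant-factor approximations for a seller who chooses the order of buyers. Our submodular bound borrows their idea of first giving the product away. Akhlaghpour et al. [3] consider sequences of public prices, and Haghpanah et al. [4] consider auctions with externalities. Perez-Salazar, Singh and Toriello [5] bound the loss from using few thresholds for one item and identically distributed buyers.

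The online optimum has been used as a benchmark for matching [6] and for the prophet secretary problem [7]. PSPACE-hardness for matching [6] relies on a fixed arrival order. Teng and Yang [8] recently gave the first hardness results of this kind for random order: APX-hardness for matching and #P-hardness for prophet secretary. Our reduction gives PSPACE-hardness when the order is the only source of randomness. Like the reduction in [6], it draws on games against nature [9].

Our algorithm uses the Lovász extension [10], together with gradient iterates that are evaluated only on the histories needed. The latter technique is due to Cetin, Chen and Goldberg [11] and to Zhang and Jaillet [12]. In particular, [11] gives additive guarantees for online independent set in bounded-degree bipartite graphs. What is new here is the reduction to $O(1/\epsilon)$ stages. We know of no earlier bound of this kind for network pricing, and of no earlier approximation scheme for the asymmetric problem of [1].

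## 2. Model

There is a set $V$ of $n$ buyers, and each unit costs $c\ge0$ to produce. If $S$ is the set of owners when buyer $i$ arrives, her value is $\theta_i+u_i(S)$. The function $u_i$ is known, and $u_i(\emptyset)=0$. The base values $\theta_i\ge0$ are private and independent, with known finite distributions. A buyer receives one offer and accepts exactly when the price is at most her value. Prices may be below cost, or negative. Define

$$w_{ji}=\max_{S\subseteq V\setminus\{i,j\}}|u_i(S+j)-u_i(S)|,\qquad d_{ij}=w_{ij}+w_{ji},$$

$$D_i=\sum_{j\ne i}d_{ij},\qquad W=\sum_{i\neq j}w_{ji}=\tfrac12\sum_iD_i .$$

In the *additive* model, $u_i(S)=\sum_{j\in S}w_{ji}$ with $w_{ji}\ge0$. Values are *known* if every $\theta_i$ is deterministic. The DifferentPrices problem of [1] is the additive model with known values.

Buyer $i$ arrives at an independent uniform time $t_i\in[0,1]$, and is *pending* until then. This is equivalent to a uniformly random order, since a seller without a clock can simulate one by sorting $n$ uniform numbers. We write $\mathrm{OPT}$ for the largest expected profit of an online strategy.

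Write the price offered to $i$ as $p+u_i(S)$, and call $p$ the *base price*. She buys exactly when $\theta_i\ge p$. Raising $p$ to the next support point of $\theta_i$ does not change her decision, so we may take $p\in P_i=\operatorname{supp}(\theta_i)\cup\{\infty\}$. Put

$$q_i(p)=\Pr(\theta_i\ge p),\qquad b_i(p)=(p-c)\,q_i(p),\qquad b_i(\infty)=0 .$$

The profit is the sum of the *margins* $p-c$ and the *influence terms* $u_i(S)$ of the purchasers. We use three facts.

- **(F1)** A buyer's decision depends only on her base price and base value. The seller can therefore replay a strategy after another buyer has been inserted, deleted or moved.
- **(F2)** Inserting purchaser $i$ when the owners are $S$ adds the term $u_i(S)$, and changes the term of each later purchaser $j$ by at most $w_{ij}$.
- **(F3)** Exchanging consecutive purchasers $i$ and $j$ changes the sum of the influence terms by at most $d_{ij}$.

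Divide $[0,1]$ into $L$ equal *rounds*. An *$L$-round strategy* fixes a base price for each pending buyer at the start of each round, and uses it throughout that round. Let $\mathrm{OPT}_L$ be the best profit of such a strategy. The symmetric solution of [1] is a one-round strategy. An *$L$-list strategy* fixes the full prices instead, so that nothing is updated during a round.

## 3. Few price revisions

Fix $L$. For $A\subseteq V$, let $\mathrm{OPT}(A)$ be the optimal profit when the base prices of buyers in $A$ must be fixed at the start of each round, while all other buyers are priced on arrival. Thus $\mathrm{OPT}(\emptyset)=\mathrm{OPT}$ and $\mathrm{OPT}(V)=\mathrm{OPT}_L$.

A state consists of the time, the pending set, the owner set and the list in force. There are at most $n+L$ decisions, each from a finite set. Backward induction therefore gives a deterministic strategy that is optimal from every state.

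**Lemma 1.** *For every $A\subseteq V$ and $i\notin A$, we have $\mathrm{OPT}(A+i)\ge\mathrm{OPT}(A)-11D_i/L$.*

**Proof.** Write $D,b,q$ for $D_i,b_i,q_i$, and let $\sigma$ be optimal for $A$ from every state. The *reference run* is the run of $\sigma$ in which $i$ remains pending throughout $[0,1)$. It is independent of $(t_i,\theta_i)$, and the real run agrees with it before $t_i$. Let $\mathcal F_t$ be its history up to time $t$, including any list posted at $t$, and let $S_t$ be its owner set. Put

$$N_t=\sum_{j\ne i:\ t_j\le t}d_{ij},\qquad\text{so that}\quad \mathbb E N_t=Dt .$$

Suppose that $i$ arrives at time $t$ of the reference run, and that the seller then continues optimally under the restriction $A$. Let $X_t$ be the expected total profit given $\mathcal F_t$ if $i$ declines. Let $Y_t$ be the same quantity if $i$ buys, leaving out her margin. Both include the profit already earned. Define

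$$\Delta_t=Y_t-X_t,\qquad Q_t(p)=b(p)+(1-q(p))X_t+q(p)Y_t,$$

$$g(z)=\max_{p\in P_i}\{b(p)+q(p)z\},\qquad G_t=\max_{p\in P_i}Q_t(p)=X_t+g(\Delta_t).$$

Since $0\le q\le1$, both $g(z)$ and $g(z)-z$ are 1-Lipschitz. The optimal value from the state at time $s$, with $i$ pending, is

$$\frac1{1-s}\int_s^1\mathbb E[G_t\mid\mathcal F_s]\,dt. \tag{1}$$

In particular, $\mathrm{OPT}(A)=\int_0^1\mathbb EG_t\,dt$.

*Step 1: $X_t$ and $Y_t-N_t$ are supermartingales.* Let $s\le t$, and suppose that $i$ arrives at time $s$. The seller may follow the reference run until $t$, and then act optimally as though $i$ had arrived at $t$ with the same outcome. This respects the restriction $A$. If $i$ declined, the pretence does not affect the profit. If she bought, then by (F1) and (F3) it changes the profit by at most $N_t-N_s$. Hence

$$X_s-\mathbb E[X_t\mid\mathcal F_s]\ge0,\qquad Y_s-\mathbb E[Y_t\mid\mathcal F_s]+\mathbb E[N_t-N_s\mid\mathcal F_s]\ge0. \tag{2}$$

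*Step 2: the total drift of $X_t$ is at most $8D$.* Fix $s$, and put $u=u_i(S_s)$ and $\delta=D-N_s$. By (F2), inserting $i$ as a purchaser at any time $t\ge s$ changes the sum of the influence terms by an amount within $\delta$ of $u$, whatever the other buyers do. Therefore

$$|\Delta_t-u|\le\delta\qquad(t\ge s). \tag{3}$$

This gives $G_t\le X_t+g(u)+\delta$. Taking $s=0$ also gives $|\Delta_t|\le D$.

From the state at time $s$, the seller could treat the other buyers as she optimally would if $i$ did not exist, and offer $i$ a base price attaining $g(u)$. This earns at least $X_s+g(u)-\delta$, which is therefore a lower bound on (1). Combining the two bounds and taking expectations,

$$\frac1{1-s}\int_s^1(\mathbb EX_s-\mathbb EX_t)\,dt\le2\,\mathbb E\delta=2D(1-s).$$

By (2), the integrand is nonnegative and nondecreasing in $t$. Keeping only the second half of the interval yields

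$$\mathbb EX_s-\mathbb EX_{(1+s)/2}\le4D(1-s).$$

Sum this over $s=1-2^{-k}$ for $k\ge0$. We obtain

$$\mathbb EX_0-\mathbb EX_t\le8D\qquad\text{for all }t<1. \tag{4}$$

*Step 3: the losses from an outdated price telescope.* Let $p_s$ maximize $Q_s$, and let $t\ge s$. The number $q(p_s)\in[0,1]$ is $\mathcal F_s$-measurable, and both expressions in (2) are nonnegative. So $Q_s(p_s)-\mathbb E[Q_t(p_s)\mid\mathcal F_s]$ is at most their sum. Define

$$H(t)=\mathbb E[G_t-X_t-Y_t]+Dt=\mathbb E[g(\Delta_t)-\Delta_t-X_t]+Dt .$$

Since $Q_s(p_s)=G_s$, we get

$$0\le\mathbb E[G_t-Q_t(p_s)]\le H(t)-H(s). \tag{5}$$

Thus $H$ is nondecreasing. By $|\Delta_t|\le D$ and (4), for all $t<1$,

$$H(t)-H(0)\le2D+8D+D=11D .$$

Now follow $\sigma$ until $i$ arrives, but at the start $s$ of each round also list the base price $p_s$ for $i$. After she arrives, continue optimally under $A$. This strategy respects the restriction $A+i$. With $s(t)=\lfloor Lt\rfloor/L$, its profit is $\int_0^1\mathbb E\,Q_t(p_{s(t)})\,dt$. By (5), it falls short of $\mathrm{OPT}(A)$ by at most

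$$\int_0^1\bigl(H(t)-H(s(t))\bigr)dt\le\frac{H(1^-)-H(0)}L\le\frac{11D}L.\qquad\square$$

**Theorem 2.** *For arbitrary influence functions, every cost $c\geq 0$ and every $L\ge1$,*

$$\mathrm{OPT}_L\ge\mathrm{OPT}-22W/L .$$

**Proof.** Add the buyers to $A$ one at a time. Apply Lemma 1 at each step, and use $\sum_iD_i=2W$. $\square$

### 3.1. Monotone influences

An $L$-round strategy still adds the current influence to each listed price. The next lemma removes this remaining update.

**Lemma 3.** *Suppose that every $u_i$ is nondecreasing, and that either $c=0$ or values are known. Every $L$-round strategy can be converted into an $L$-list strategy at a loss of at most $W/(2L)$.*

**Proof.** We simulate the given strategy, keeping its owners a subset of the real owners. Suppose that it starts a round with owner set $\tilde S$ and lists $p_i$ for buyer $i$. We list the full price $p_i+u_i(\tilde S)$.

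If the real owners are $S\supseteq\tilde S$ when $i$ arrives, she buys exactly when $\theta_i\ge p_i-e$, where $e=u_i(S)-u_i(\tilde S)\ge0$. When she buys, we record a simulated purchase with probability $q_i(p_i)/q_i(p_i-e)$. Given the past, a simulated purchase then has probability $q_i(p_i)$, so the simulation has the correct law.

Each simulated purchase is real. Its payment is reduced by at most the sum of $w_{ji}$ over buyers $j$ who precede $i$ in the same round. These reductions total at most $W/(2L)$ in expectation. If $c=0$, any additional real purchase brings a nonnegative profit. If values are known, then $p_i\in\{\theta_i,\infty\}$, and there are no additional purchases. $\square$

In the additive model, selling to everybody at her lowest possible base value earns at least $W/2-nc$. Hence

$$W\le2(\mathrm{OPT}+nc). \tag{6}$$

**Theorem 4.** *Let $c=0$. In the additive model, some $L$-list strategy earns at least $(1-45/L)\,\mathrm{OPT}$. If every $u_i$ is nondecreasing and submodular, some $L$-list strategy earns at least $(1-O(1/\sqrt L))\,\mathrm{OPT}$, with an absolute implied constant.*

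**Proof.** The first claim follows from Theorem 2, Lemma 3 and (6).

For the second, we may assume $L\ge3$. Let $f_i(t)$ be the expectation of $u_i$ on a set that contains each other buyer independently with probability $t$. Then $f_i$ is nondecreasing and $f_i(0)=0$. It is also concave, since its second derivative is a sum of expected second differences of $u_i$.

Put $U=\sum_if_i(1)$ and $B=\sum_i\max_pb_i(p)$. Selling to everybody shows that $\mathrm{OPT}\ge\sum_i\int_0^1f_i\ge U/2$. Maximizing each $b_i$ separately shows that $\mathrm{OPT}\ge B$.

Let $k=\lceil\sqrt L\rceil$ and $\eta=k/L$. Give the product away during the first $k$ rounds, and let $T$ be the set of recipients. The remaining buyers form a market with base values $\theta_i+u_i(T)$ and influences $u_i(T\cup S)-u_i(T)$. By submodularity, its weights are $u_i(T+j)-u_i(T)$. Its total weight $W'$ therefore satisfies

$$\mathbb EW'\le\sum_if_i'(\eta)\le U/\eta\le2\,\mathrm{OPT}/\eta .$$

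An optimal strategy for the original market earns at most $\eta(B+U)\le3\eta\,\mathrm{OPT}$ before time $\eta$. Its later offers can be replayed in the remaining market, by (F1). By monotonicity, they earn at least as much there. So the remaining market has expected optimum at least $(1-3\eta)\mathrm{OPT}$.

Apply Theorem 2 and Lemma 3 to that market with $L-k$ rounds. The total loss is at most

$$\Bigl(3\eta+\frac{45}{\eta(L-k)}\Bigr)\mathrm{OPT}=O(\mathrm{OPT}/\sqrt L).\qquad\square$$

## 4. Additive model

We first give the approximation scheme, and then prove the hardness result. Buyers with $D_i=0$ can be priced separately, so we assume that all $D_i>0$.

*Menus.* Let $b_i^*=\max_pb_i(p)$. Divide $P_i$ into $L$ classes according to whether $q_i(p)$ lies in $[0,1/L]$, $(1/L,2/L]$, and so on. From each nonempty class keep one price with the largest $b_i$, and then discard the prices with $b_i(p)<b_i^*-D_i$. The resulting menu $M_i$ has at most $L$ prices and contains a maximizer of $b_i$.

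Map $p\in P_i$ to the representative of its class if that was retained, and to this maximizer otherwise. In both cases the image $\phi_i(p)$ satisfies

$$b_i(\phi_i(p))-D_i\,|q_i(\phi_i(p))-q_i(p)|\ge b_i(p)-D_i/L. \tag{7}$$

*Scenarios.* A scenario $\xi=(\xi_1,\dots,\xi_L)$ consists of independent blocks. For each buyer $i$, block $\xi_\ell$ contains a coin with success probability $1/(L-\ell+1)$ and a copy of $\theta_i$, all independent. The buyer's round $\rho_i$ is that of her first successful coin, and her base value is the copy in that block. This gives the correct joint law of rounds and values. A *history* for round $\ell$ is a tuple $h=(\xi_1,\dots,\xi_{\ell-1})$.

*Plans.* A plan $y$ assigns a probability vector $y_{h,i}$ on $M_i$ to every history $h$ and buyer $i$. In scenario $\xi$, write $y_i(\xi)$ for $y_{h,i}$ with $h=(\xi_1,\dots,\xi_{\rho_i-1})$. Let $z_i$ be the mass that this vector puts on prices at most $\theta_i$. Define

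$$F(y,\xi)=\sum_i\langle b_i,y_i(\xi)\rangle+\sum_{i,j:\ \rho_j<\rho_i}w_{ji}\min(z_j,z_i),\qquad F(y)=\mathbb E_\xi F(y,\xi).$$

**Lemma 5.** *Some plan $y^*$ has $F(y^*)\ge\mathrm{OPT}_L-3W/L$. Conversely, every plan $y$ can be executed as an $L$-round strategy that earns at least $F(y)$ and reads $y$ at one history per round.*

**Proof.** Take an optimal $L$-round strategy whose lists depend only on the round, the pending set and the owner set. By induction, each list is a function of the history. Let $y^*_{h,i}$ be the point mass on $\phi_i(p)$, where $p$ is the base price listed for $i$ at $h$. For buyers who are no longer pending, choose it arbitrarily.

Omitting influences within a round costs at most $W/L$. Replacing $p$ by $\phi_i(p)$ changes whether $i$ buys with probability $|q_i(\phi_i(p))-q_i(p)|$, and such a change affects the influence terms by at most $D_i$. By (7), all the replacements together cost at most $2W/L$.

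For the converse, draw one uniform number $\omega\in(0,1]$ at the start. At history $h$, list for each pending $i$ the smallest $p\in M_i$ such that $y_{h,i}$ has mass at least $\omega$ on prices at most $p$. The seller does not observe all of $\xi_\ell$. After round $\ell$, she samples it from its conditional law given the arrivals and decisions in that round. Given the past and $\omega$, the sampled block has the original law of $\xi_\ell$. Thus the resulting scenario is independent of $\omega$ and consistent with the real run.

Buyer $i$ buys exactly when $\omega\le z_i$. So, given the scenario, $i$ and $j$ both buy with probability $\min(z_i,z_j)$. The expected margin from $i$ is $\mathbb E\langle b_i,y_i(\xi)\rangle$, because $\theta_i$ is independent of her base price. Influences within a round only add to the profit. $\square$

Given $(y,\xi)$, assign each edge $(j,i)$ with $\rho_j<\rho_i$ to the endpoint with smaller $z$, breaking ties by index. Let $\lambda_i\in[0,D_i]$ be the total weight assigned to $i$. Define a vector on $M_i$ by

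$$\gamma_i(y,\xi)(p)=b_i(p)-b_i^*+\lambda_i\mathbf 1[p\le\theta_i].$$

Its entries lie in $[-D_i,D_i]$. A minimum is at most either of its arguments, and constants cancel between probability vectors. Therefore

$$F(y^*,\xi)-F(y,\xi)\le\sum_i\langle\gamma_i(y,\xi),\,y_i^*(\xi)-y_i(\xi)\rangle. \tag{8}$$

Below, $\Pi$ denotes Euclidean projection onto the probability simplex.

**Algorithm 1.** Pricing in the additive model.

1. Set $L=\lceil29/\epsilon\rceil$ and $K=L^5$. Sample independent scenarios $\xi^1,\dots,\xi^K$.
2. Let every $y^1_{h,i}$ be uniform on $M_i$.
3. For $k=1,\dots,K$, define $y^{k+1}$ as follows. For a history $h$ for round $\ell$, put $\xi'=(h,\xi^k_\ell,\dots,\xi^k_L)$ and
$$\gamma^k_{h,i}=\mathbf 1[\rho_i(\xi')=\ell]\,\gamma_i(y^k,\xi'),\qquad y^{k+1}_{h,i}=\Pi\Bigl(y^k_{h,i}+\frac{\gamma^k_{h,i}}{D_iL^3}\Bigr).$$
4. Draw $\kappa$ uniformly from $\{1,\dots,K\}$. Execute $y^\kappa$ as in Lemma 5, computing only the entries that are needed.

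**Theorem 6.** *In the additive model, for every $\epsilon\in(0,1)$, Algorithm 1 is an $L$-round strategy with $L=\lceil29/\epsilon\rceil$ and expected profit at least*

$$\mathrm{OPT}-\epsilon W\ \ge\ (1-2\epsilon)\,\mathrm{OPT}-2\epsilon nc .$$

*It uses $L^{O(L)}N$ arithmetic operations and random draws, where $N$ counts the buyers, the edges and the support points, given in sorted order. If $c=0$ or values are known, an $L$-list strategy achieves the same bounds.*

**Proof.** Fix $h$ and $i$. The simplex has squared diameter at most 2, and $\|\gamma^k_{h,i}\|^2\le LD_i^2$. Projection does not increase the distance to $y^*_{h,i}$. Expanding this squared distance at each step and summing, with step size $\alpha=1/(D_iL^3)$, gives the standard bound [13]

$$\sum_{k=1}^K\langle\gamma^k_{h,i},\,y^*_{h,i}-y^k_{h,i}\rangle\le\frac1\alpha+\frac\alpha2KLD_i^2=\frac32D_iL^3 .$$

Now let $h$ consist of the first $\ell-1$ blocks of a fresh scenario. The plan $y^k$ depends only on $\xi^1,\dots,\xi^{k-1}$. Hence $\xi'$ is a correctly distributed scenario, independent of $y^k$. Take expectations, sum over $\ell$ and $i$, and apply (8):

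$$F(y^*)-\mathbb EF(y^\kappa)\le\frac LK\sum_i\frac32D_iL^3=\frac{3W}L .$$

With Theorem 2 and Lemma 5, the total loss is at most $28W/L$. Lemma 3, when applicable, adds at most $W/(2L)$. The second form of the guarantee follows from (6).

To compute $y^\kappa$ at a history $h$, consider all histories formed by a prefix of $h$ followed by blocks from the sampled scenarios, each block in its own position. There are at most $L^2K^L$ of them. An update at one of these histories reads $y^k$ only at prefixes of $\xi'$, which belong to the same family. So $K$ sweeps through the family suffice, at a cost of $L^{O(1)}N$ per update. Repeating this in each round gives the stated bound. For fixed $L$, all numbers have bit length polynomial in the input size. $\square$

### 4.1. Hardness with a production cost

Now let values be known, and put $v_i=\theta_i-c$. Any rational numbers $v_i$ can be obtained by taking $c$ large enough. The seller only decides whether to sell, and a sale to $i$ earns $v_i+u_i(S)$. The optimal future profit with pending set $R$ and owner set $S$ satisfies $J(\emptyset,S)=0$ and

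$$J(R,S)=\frac1{|R|}\sum_{i\in R}\max\{J(R-i,S),\ v_i+u_i(S)+J(R-i,S+i)\}. \tag{9}$$

Suppose that $i$ arrives and that the buyers in $R$ are still to come. Three rules apply.

- **(R1)** Selling is optimal if $v_i+u_i(S)\ge0$.
- **(R2)** Refusing is optimal if $v_i+u_i(S)+\sum_{j\in R}w_{ij}\le0$.
- **(R3)** Selling is optimal if $w_{ij}\ge|v_i|+|v_j|$ for some $j\in R$.

The first two follow from $0\le J(R,S+i)-J(R,S)\le\sum_{j\in R}w_{ij}$. For (R3), take an optimal continuation after refusing $i$, and add both $i$ and $j$ to its purchasers. This cannot lower the profit.

**Lemma 7.** *Computing $\mathrm{OPT}$ in the additive model with known values is PSPACE-hard.*

**Proof.** Take a quantified Boolean formula $\mathsf Q_1x_1\cdots\mathsf Q_kx_k\,\varphi$, where $\varphi$ is in conjunctive normal form with $m\ge1$ clauses. Deciding its truth is PSPACE-complete [14]. For an assignment $a$ to $x_1,\dots,x_r$, let $T_r(a)\in\{0,1\}$ be the truth value of the remaining formula.

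*Construction.* We use buyers $e_0,\dots,e_k$, triples $C_r=\{s_r,x_r,\bar x_r\}$, and one buyer for each clause. The *intended order* is

$$e_0,\ C_1,\ e_1,\ \dots,\ C_k,\ e_k,\ \text{clause buyers}.$$

The buyer $e_0$ serves only as a possible initial owner. Let $R_r$ be the set of buyers after $e_r$ in this order. For $1\le r\le k$, let $\alpha_r$ be the probability that a random ordering of $R_{r-1}$ starts with four specified buyers in a specified order. Put

$$\omega_k=1,\qquad\omega_{r-1}=\alpha_r\omega_r,\qquad B=m+3,\qquad\beta_k=-m,$$

$$\beta_r=-\omega_r-\omega_{r+1}(1-4\alpha_{r+1})-\omega_r\mathbf 1[\mathsf Q_{r+1}=\forall]\qquad(1\le r<k).$$

Then $-B\le\beta_r\le0$, and all these numbers have polynomial length. For $1\le r\le k$, the values $v$ and the incoming edges are as follows.

| Buyer | Value $v$ | Incoming edges |
|---|---|---|
| $s_r$ | $0$ | none |
| $x_r,\ \bar x_r$ | $-(B+m)$ | weight $B+m$ from $s_r$ |
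| $e_r$ | $\beta_r-B$ | weight $B$ from each of $x_r,\bar x_r$; weight $\omega_r$ from $e_{r-1}$ |
| clause | $-1$ | weight 1 from each of its literals and from $e_k$ |

In addition, there are *heavy* edges of weight $4B$ from every buyer of $R_r$ to $e_r$, and from $e_r$ to every buyer of $C_r$. All values have absolute value at most $2B$, so (R3) applies to each heavy edge.

Let $S$ be any set of buyers preceding $e_r$ that contains exactly one of $x_j,\bar x_j$ for each $j\le r$. It encodes an assignment $a$. Put $\mu_r=J(R_r,S+e_r)-J(R_r,S)$. We claim that

$$\mu_r=\begin{cases}\text{the number of clauses satisfied by }a,&r=k,\\ \omega_{r+1}(1-4\alpha_{r+1})+\omega_r\bigl(T_{r+1}(a,0)+T_{r+1}(a,1)\bigr),&r<k.\end{cases}\tag{10}$$

Write $[z]_0^\omega=\min(\max(z,0),\omega)$. For $r\ge1$, the choice of $\beta_r$ makes (10) imply

$$[\beta_r+\omega_r+\mu_r]_0^{\omega_r}=\omega_rT_r(a). \tag{11}$$

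We prove (10) by downward induction on $r$. When $r=k$, only clause buyers remain, and there are no edges among them. Ownership by $e_k$ adds 1 to the profit from a clause buyer exactly when one of its literals is an owner.

*Inductive step.* Start with pending set $R_{r-1}$, and compare the runs with and without $e_{r-1}$ as an owner. Until $e_r$ arrives, the same decisions are optimal in both runs:

- Every buyer of $R_r$ is served, by (R3).
- The buyer $s_r$ is served, by (R1).
- Each of $x_r,\bar x_r$ is served if she follows $s_r$, by (R1), and is refused otherwise, by (R2). Her heavy outgoing edges lead to buyers who are no longer pending.

The only edge from $e_{r-1}$ into $R_{r-1}$ leads to $e_r$. Let $z$ be the advantage of selling to $e_r$ over refusing, in the run where $e_{r-1}$ is not an owner. Given the arrivals up to $e_r$, the difference between the two optimal profits is

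$$\max(z+\omega_r,0)-\max(z,0)=[z+\omega_r]_0^{\omega_r}.$$

Suppose that the buyers arriving before $e_r$ are not exactly those of $C_r$. Then either an owner has a heavy edge to $e_r$, or $e_r$ has a heavy edge to a pending buyer. By (R1) or (R3), $z\ge0$, and the difference is $\omega_r$.

Otherwise, $C_r$ arrives in one of six orders, each having probability $\alpha_r$.

- In two orders, $s_r$ is first. Both literals are owners, and the difference is $\omega_r$ by (R1).
- In two orders, $s_r$ is last. Neither literal is an owner, and the difference is 0 by (R2), because $\beta_r-B+\omega_r+m<0$.
- In the other two orders, exactly one literal is an owner. Then $z=\beta_r+\mu_r$. By (11), the two differences are $\omega_rT_r(a,0)$ and $\omega_rT_r(a,1)$.

Averaging proves (10) for $r-1$.

Finally, $\mu_0$ is the difference between the optimal profits of two markets on $R_0$. They differ only in that $v_{e_1}$ is raised by $\omega_1$ in one of them. By (10), this difference determines $T_1(0)+T_1(1)$, and hence the truth of the formula. $\square$

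**Theorem 8.** *In the additive model with known values and a production cost, deciding whether $\mathrm{OPT}>0$ is PSPACE-complete under polynomial-time Turing reductions. Consequently:*

1. *No polynomial-time algorithm approximates $\mathrm{OPT}$ within any finite factor, unless $\mathrm P=\mathrm{PSPACE}$.*
2. *No deterministic polynomial-time strategy that observes only the arrival order guarantees a positive fraction of $\mathrm{OPT}$, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. The fraction may depend on the instance.*

**Proof.** Scale the data of a market $I$ to integers. By (9), $n!\,\mathrm{OPT}(I)$ is an integer of polynomial length, computable in polynomial space.

Take $\tau>0$ with $n!\,\tau\in\mathbb Z+\frac12$, and take $\Gamma>\sum_i|v_i|+W$. Form a market $I_\tau$ by lowering every $v_i$ by $\Gamma$ and adding a buyer $o$. She has $v_o=-\tau$ and an edge of weight $\Gamma$ to every other buyer.

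Suppose that $\mathrm{OPT}(I)>\tau$. If $o$ arrives first, serve her and continue optimally. Otherwise serve nobody. This has positive expected profit.

Suppose instead that $\mathrm{OPT}(I)<\tau$, and consider the first sale of any strategy. If it is not to $o$, the total profit is negative by the choice of $\Gamma$. If it is to $o$, the remaining buyers form a submarket of $I$. Its optimum is at most $\mathrm{OPT}(I)$, since a seller in $I$ can refuse all other buyers. So in both cases the conditional expected profit is negative.

Thus $\mathrm{OPT}(I_\tau)>0$ exactly when $\mathrm{OPT}(I)>\tau$. Binary search on $\tau$ recovers $\mathrm{OPT}(I)$, and Lemma 7 gives the hardness. A similar threshold search is used in [8].

Any multiplicative approximation decides positivity, which proves the first consequence. A strategy as in the second makes a sale on some ordering of $I_\tau$ exactly when $\mathrm{OPT}(I)>\tau$. That condition is in NP, so the binary search runs in $\mathrm P^{\mathrm{NP}}$. $\square$

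The positive profits in this reduction can be exponentially small relative to $W$, so there is no conflict with Theorem 6.

## 5. Few revisions vs. full adaptivity

We finish by showing that the rate in Theorem 2 is optimal, already for additive influences on disjoint edges.

**Example 9.** Consider two buyers $i,j$ and a single edge from $i$ to $j$, in one of two versions.

*Known values.* Let $c=1$, $\theta_i=0$, $\theta_j=1$ and $w_{ij}=2$. The best profit is 1 if $i$ arrives first, and 0 otherwise. A price for $i$ that is at most 0 falls short by at least 1 when $j$ is first. A positive price for $i$ falls short by at least 1 when $i$ is first.

*No production cost.* Let $c=0$, $\theta_i=0$ and $w_{ij}=4$, and let $\theta_j$ be uniform on $\{0,2\}$. The best expected profit is 4 if $i$ arrives first, and 1 otherwise. A base price for $j$ that is at most 0 earns at most 0 when $j$ is first. A positive one earns at most 3 when $i$ is first. A full price that is at most 2 earns at most 2, and a larger one earns nothing when $j$ is first.

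In both versions, an unrestricted seller attains the best profit for both orders. A single list, whether of base prices or of full prices, has a *bad order* on which it falls short by at least 1.

**Theorem 10.** *For every $L$, there are additive markets in which every strategy using at most $L$ lists of base prices or full prices loses at least $W/(12L)$, even if it chooses its revision times adaptively. There is such a market with known values. There is also one with $c=0$, in which the loss is at least $\mathrm{OPT}/(8L)$.*

**Proof.** Take $m$ disjoint copies of either version of Example 9. Score each offer by its expected profit given the history when it is made. The expected total score is the expected profit. No pair scores more than the best profit for its order. A pair that arrives under one list, in that list's bad order, scores at least 1 less.

Condition on the history at a time $s$ when a list is posted, and let $m_s$ pairs be entirely pending. Independently, each of these pairs arrives in its bad order by time $t$ with probability $(t-s)^2/(2(1-s)^2)$.

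An empirical count of at most $m$ independent, identically distributed arrival times deviates from its mean by $O(\sqrt m)$ in expectation, uniformly over time. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality [15]. Apply it to the count of bad pairs, uniformly in $t$, and to $m_s$, whose mean at a fixed time $s$ is $m(1-s)^2$. If the list stays in force for a random duration $\delta$, its expected shortfall is at least $\frac m2\mathbb E\delta^2-O(\sqrt m)$.

There are at most $L$ durations and they sum to 1, so their squares sum to at least $1/L$. The total loss is therefore at least $m/(2L)-O(L\sqrt m)$. For large $m$, this exceeds $m/(3L)$. Finally, $W\le4m$ in both versions, and $\mathrm{OPT}=5m/2$ in the second. $\square$

By Theorems 4 and 10, in the additive model without production cost, the worst-case number of price lists needed to earn $(1-\epsilon)\mathrm{OPT}$ is $\Theta(1/\epsilon)$.
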